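\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathcal{F}}

\title{Approximately counting the most frequent motifs,\\ however rare they are}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding the $r$ most frequent $k$-node graphlets of an $n$-node graph and estimating their counts, both up to a factor $1\pm\epsilon$.
Uniform sampling solves the case $r=1$.
The adaptive sampler of Bressan, Leucci and Panconesi tries to go further by suppressing the graphlets it has already counted, but it may need $\Omega(n^r)$ samples to see the $r$-th one.
We show that suppression can be replaced by true deletion.
For every fixed $r\ge4$, in every graph, one can approximately count and sample the subgraphs that avoid any $r$ given graphlets in randomized time $f_r(k)\,n^{O(\log r\log\log r)}\operatorname{poly}(1/\epsilon)$, where $f_r$ is a non-explicit function.
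The same bound follows for the $r$ most frequent graphlets.
The exponent depends neither on $k$ nor on how rare these graphlets are.
Conversely, the problem is W[1]-hard when $r$ is any unbounded computable function of $k$.
Its exponent is $\Omega(\sqrt{\log r})$ if detecting $h$-cliques requires randomized time $n^{\Omega(h)}$, and it is $(\log r)^{1+o(1)}$ if binary constraint satisfaction with $e$ constraints requires randomized time $n^{e^{1-o(1)}}$.
\end{abstract}

\section{Introduction}
A common way to summarize a network is to report how often each connected $k$-node graph, or \emph{graphlet}, occurs in it as an induced subgraph.
These counts can differ by many orders of magnitude, so one would like to estimate them with a small \emph{relative} error.
For all graphlets at once this is at least as hard as detecting a $k$-clique.
Choosing the graphlets in advance does not help either, since detecting induced copies is W[1]-hard for every infinite decidable family of patterns~\cite{CTW}.

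Sampling offers a way around this, because it lets the input decide which graphlets are counted.
One can draw a uniform connected $k$-node subgraph in time $f(k)\,n^{O(1)}$~\cite{JM15,B21}.
Hence the most frequent graphlet is always easy to find and to count approximately, even when it is the clique.
But uniform sampling gives no guarantee for the second most frequent graphlet, whose relative frequency can vanish as $n$ grows.

Bressan, Leucci and Panconesi~\cite{BLP} proposed to walk down the ranking: count the top graphlet, remove it from the urn, and repeat.
Their algorithm AGS imitates the removal by sampling copies of a tree that seldom spans the graphlets counted so far.
It is very effective on real graphs, but its authors also show that sampling trees fails on lollipop graphs~\cite[Theorem~7]{BLP}.
Their example already applies at small ranks.
Attach a path on $r-1$ nodes to a clique on $n$ nodes, with $r\ge2$, and fix $k\ge r+2$.
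Exactly $r$ graphlets occur.
The last one has $\Theta(n^{k-r})$ copies, while every $k$-node tree has $\Theta(n^k)$ non-induced copies.
Thus $\Omega(n^r)$ samples are needed to see it, whichever trees are used.

This leaves open the question behind AGS.
Can frequent graphlets really be deleted, and what does it cost to reach the $r$-th most frequent one?

\subsection{Our results}
Let $g(H)$ be the number of induced copies of $H$ in $G$.
In the \emph{top-$r$ problem} we are given $G$, $k$, and $\epsilon,\delta\in(0,1)$.
We must list distinct $k$-node graphlets $H_1,\ldots,H_{r'}$ with estimates $\hat g_1,\ldots,\hat g_{r'}$.
With probability at least $1-\delta$, the length $r'$ must be the minimum of $r$ and the number of graphlets occurring in $G$, and for all $i\le r'$:
\begin{align}
|\hat g_i-g(H_i)|\le\epsilon\, g(H_i),\qquad g(H)\le(1+\epsilon)\,g(H_i)\quad\text{for all }H\notin\{H_1,\ldots,H_i\}.
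\end{align}

\begin{theorem}\label{thm:top}
There is an absolute constant $C$ with the following property.
For every $r\ge4$ there are a function $f_r$ and a randomized algorithm that solves the top-$r$ problem, for all $k$ and all $n$-node graphs, in time
\begin{align}\label{eq:time}
f_r(k)\cdot n^{C\log r\log\log r}\cdot\operatorname{poly}(1/\epsilon,\log(1/\delta)).
\end{align}
\end{theorem}

This exponent is almost exponentially smaller than the lower bound for tree sampling.
It is $\tilde O(\log k)$ for the top $k^{O(1)}$ graphlets, and it is still $o(k)$ for the top $2^{o(k/\log k)}$.
The theorem follows from a deletion primitive, which applies to arbitrary graphlets, frequent or not.

\begin{theorem}\label{thm:delete}
For every $r\ge4$ there is a randomized algorithm with running time of the form~\eqref{eq:time} that does the following.
It is given $G,k,\epsilon,\delta$ and a set $\F$ of at most $r$ graphlets on $k$ nodes.
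Call a connected $k$-node induced subgraph of $G$ a \emph{survivor} if it is not isomorphic to a member of $\F$.
The algorithm estimates the number of survivors within a factor $1\pm\epsilon$ with probability at least $1-\delta$.
If survivors exist, it also returns a sample whose distribution is within total variation distance $\epsilon$ of the uniform distribution on them.
\end{theorem}

We complement these bounds with two reductions.

\begin{theorem}\label{thm:lower}
Each of the following problems reduces, in time $k^{O(k)}n^{O(1)}$, to one instance of the top-$r$ problem for $k$-node graphlets with $\epsilon=1/2$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Detecting an $h$-clique in an $n$-node graph, for any $h\ge2$, $k\ge2h+3$ and $r\ge2^{2h^2}$. The instance has $k^{O(k)}n^2$ nodes.
\item Deciding a binary constraint satisfaction problem (CSP) with domain size $n$ and $e\ge2$ constraints on distinct pairs of variables, for any $k\ge14e+3$ and $r\ge(14e)^{30e}$. The instance has $k^{O(k)}n^4$ nodes.
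\end{enumerate}
\end{theorem}

So, for a computable function $r=r(k)$, the top-$r$ problem can be solved in randomized time $f(k)\,n^{O(1)}$ if $r$ is bounded, and is W[1]-hard otherwise.
More finely, let $\gamma(r)$ be the infimum of the exponents of $n$ that can be achieved for a fixed $r$ and all $k$.
If $h$-clique requires randomized time $n^{\Omega(h)}$ for fixed $h$, then
\[
\Omega(\sqrt{\log r})\le\gamma(r)\le O(\log r\log\log r).
\]
If binary CSP with $e$ constraints requires randomized time $n^{e^{1-o(1)}}$ for fixed $e$, then $\gamma(r)=(\log r)^{1+o(1)}$.
Such bounds for cliques and CSPs used to be derived from the Exponential Time Hypothesis~\cite{CHKX,Marx}, whose refutation was recently announced (see~\cite{Molter}).
We therefore treat them as assumptions in their own right.

\textbf{Technical contributions.}
The proof rests on a trade-off.
Let $v$ be a node of maximum degree $d$.
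Any connected $j$-node subgraph containing $v$ can be padded with neighbors of $v$ into a graphlet that has about $d^{k-j}$ copies.
If the subgraphs of size $j$ have many isomorphism types, then one of the padded graphlets is not deleted, and there are about $d^{k-j}$ survivors at least.
We look at the first size $j$ where this happens.
Below that size the graph has only $r^{O(1)}$ types around $v$, and we show that this forces a dichotomy on every subgraph containing $v$.
Either the subgraph has so many nodes on long unbranched paths that it belongs to a set not much larger than $d^{k-j}$, from which we sample by rejection.
Or it lies in one of $n^{O(\log r\log\log r)}$ regions of the graph, where subgraph detection is fixed-parameter tractable.
The tractability of the regions comes from a structural result, Theorem~\ref{thm:poor}.
It derives monadic stability from a bound on the number of connected induced subgraphs up to a single, small size.

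\textbf{Remark.}
Our results concern the exponent of $n$.
The function $f_r$ comes from Ramsey's theorem and first-order model checking, and we give no explicit bound on it.
The algorithm is not meant to compete with AGS in practice.

\paragraph{Manuscript organization.}
Section~\ref{sec:tools} recalls the tools we use.
Section~\ref{sec:poor} proves the structural result.
Section~\ref{sec:alg} proves Theorems~\ref{thm:top} and~\ref{thm:delete}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\subsection{Related work}
Graphlets can be sampled by color coding~\cite{AYZ,JM15,BCKLP,BLP}, or by growing subgraphs along a degree ordering~\cite{B21}, also in streams~\cite{BCKS}.
The cost of a relative estimate then grows with the inverse of the probability of drawing the graphlet.
The efficiency guarantee of AGS is relative to the best allocation of samples among trees, so it is subject to the lollipop example.
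Relative approximations for prescribed patterns have been studied on restricted hosts, such as degenerate graphs~\cite{BR}.
For general hosts and $r\ge2$, we know of no earlier bound for the top-$r$ problem whose exponent is independent of $k$.

Two of our ingredients have precedents in approximate counting.
The decomposition by nodes of maximum degree is due to Bressan~\cite{B21}.
Jerrum and Meeks~\cite{JM17} used Ramsey's theorem to show that certain subgraphs, when present, are numerous enough to be sampled.

It is also known that having few isomorphism types forces structure.
Balogh, Bollob\'as, Saks and S\'os~\cite{BBSS} studied hereditary classes with polynomially many types.
Braunfeld~\cite{Br} related subexponential growth to monadic stability for $\omega$-categorical structures, and Braunfeld and Laskowski~\cite{BL} related growth rates of hereditary classes to monadic NIP.
These results concern growth as the size of the subgraphs tends to infinity.
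We need a statement at one explicit size, since that size determines our exponent, and we may count only connected subgraphs.

\subsection{Preliminaries and notation}
Graphs are finite and simple, copies are induced, and logarithms are binary.
We identify a set of nodes with the subgraph it induces.
The \emph{type} of a graph is its isomorphism class.
We write $N_k\le2^{k^2}$ for the number of $k$-node graphlets.
A \emph{hub} is a node of degree at least $3$.
Two nodes are \emph{twins} if exchanging them is an automorphism; this is an equivalence relation.

By increasing $r$ and $C$, we may assume in the upper bounds that $r$ exceeds a large absolute constant.
We fix
\begin{align}
R=r^8,\qquad s=\lceil\log R\rceil+1,\qquad t=1000\,s\lceil\log s\rceil .
\end{align}
Then $2^s>R$, $\;1280s\le t\le s^2\le R$, $\;(t+1)(2r+2)\le r^2$, and $t=O(\log r\log\log r)$.
The symbol $f_r$ denotes a function that may change from line to line.

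\section{Counting by detection, and monadic stability}\label{sec:tools}
We use two known results.
The first reduces approximate counting to a decision problem.
A \emph{colorful oracle} for a $k$-uniform hypergraph receives disjoint sets of nodes $X_1,\ldots,X_k$, and tells whether some hyperedge has one node in each of them.

\begin{theorem}[Dell, Lapinskas and Meeks~\cite{DLM}]\label{thm:dlm}
Given a colorful oracle for a $k$-uniform hypergraph on $n$ nodes, one can estimate the number of hyperedges within a factor $1\pm\epsilon$ with probability at least $1-\delta$.
If there is a hyperedge, one can sample one within total variation distance $\epsilon$ of uniform.
The time and the number of queries are at most $f(k)\operatorname{poly}(n,1/\epsilon,\log(1/\delta))$ for some function $f$.
\end{theorem}

The second gives a condition under which the decision problem is easy.
It involves three kinds of graphs, each partitioned into \emph{layers}.
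\begin{itemize}[itemsep=0pt]
\item The \emph{half-graph} of order $T$ has layers $\{a_1,\ldots,a_T\}$ and $\{b_1,\ldots,b_T\}$, and edges $a_ib_j$ for $i\le j$.
\item The \emph{star $c$-crossing} of order $T$, for $c\ge1$, has principal nodes $a_1,\ldots,a_T,b_1,\ldots,b_T$ and disjoint $c$-node paths $\pi_{ij}$ for $1\le i,j\le T$. The first node of $\pi_{ij}$ is adjacent to $a_i$ and the last one to $b_j$. The $a_i$ form a layer, the $b_j$ form a layer, and for each $h$ the $h$-th nodes of all the paths form a layer.
\item The \emph{clique $c$-crossing} is obtained from the star $c$-crossing by turning the neighborhood of each principal node into a clique.
\end{itemize}
To \emph{flip} two layers, possibly equal, is to complement the adjacency between them.
An \emph{obstruction} of order $T$ is one of the graphs above with any set of pairs of layers flipped.
Keeping only a subset of the indices $1,\ldots,T$ gives an obstruction of smaller order.

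\begin{theorem}[Dreier et al.~\cite{DEMMPT}]\label{thm:mc}
For every $T$ there are an algorithm and a function $f$ as follows.
Given a first-order sentence $\varphi$ and an $n$-node graph with no induced obstruction of order $T$, the algorithm decides whether $\varphi$ holds in time $f(|\varphi|)\,n^6$.
\end{theorem}
Indeed, these graphs form a monadically stable class by the characterization of~\cite{DEMMPT}, in the formulation of~\cite[Theorem~3.4]{M25}, and so~\cite[Theorem~1]{DEMMPT} applies.

\section{Graphs with few motifs}\label{sec:poor}
Let $1\le L\le R$ be an integer. A graph $K$ is \emph{$L$-poor} if:
\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item every node of $K$ is within distance $L$ of a hub of $K$;
\item for each $j\le tL$, the connected $j$-node induced subgraphs of $K$ have at most $R$ types.
\end{enumerate}
The goal of this section is the following result.

\begin{theorem}\label{thm:poor}
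There is $T=T(r)$ such that, for all $1\le L\le R$, no $L$-poor graph contains an induced obstruction of order $T$.
\end{theorem}

Fix an $L$-poor graph $K$ and let
\[
b=tL,\qquad\beta=\lceil\log b\rceil,\qquad q=\lceil s/\beta\rceil,\qquad m=6\beta,\qquad\lambda=160\beta L.
\]
Since $b\le R^2$, $\log L+1\le L$, and $b\ge t$ is large, we have:
\begin{align}\label{eq:par}
\beta\le2s,\qquad\beta\le3L\log s,\qquad s\le q\beta\le3s,\qquad252\beta^3\le b/2 .
\end{align}

\subsection{Marks and combs}
We will contradict (P2) by storing information in small subgraphs.
Consider connected sets of at most $b$ nodes of $K$, each with a sequence of $\mu$ marked nodes.
We say that they \emph{store $x$ bits} if they have at least $2^x$ types under isomorphisms that preserve the sequence of marks.
By (P2) there are at most $bR\cdot b^{\mu}$ such types. Therefore:
\begin{align}\label{eq:marks}
\text{with $\mu$ marks one cannot store $s+\beta(\mu+1)$ bits.}
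\end{align}

The simplest storage device is a shortest path $x_0,\ldots,x_\ell$ that passes through many hubs.
Let $I\subseteq\{1,\ldots,\ell-1\}$ be a set of indices of hubs, pairwise at least $3$ apart.
A shortest path is induced, so for each $i\in I$ we can fix a neighbor $u_i$ of $x_i$ outside the path.
For $A\subseteq I$, the \emph{comb} $U_A$ consists of the path and the nodes $u_i$ with $i\in A$.
The next lemma holds in any graph.

\begin{lemma}\label{lem:comb}
Let $i\in I$. In $U_A$, the number of nodes at distance $i-1$, $i$ or $i+1$ from $x_0$ is $4$ if $i\in A$, and $3$ otherwise.
\end{lemma}
\begin{proof}
The node $x_h$ is at distance $h$.
The node $u_h$ is at distance at most $h+1$, and at least $h-1$ because the path is shortest.
The intervals $[h-1,h+1]$ with $h\in I$ are disjoint.
\end{proof}

\begin{lemma}\label{lem:balls}
Each component of $K$ is covered by a number of balls of radius $\lambda$ that is bounded in terms of $r$.
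\end{lemma}
\begin{proof}
Let $D=320sL\ge\lambda$.
We claim that, for $\lambda\le\ell\le D$ and $p=\lceil D/\ell\rceil$, there are no nodes $w_0,\ldots,w_p$ with all pairwise distances equal to $\ell$.

Suppose there are, and for $1\le j\le p$ take a shortest path $Q_j$ from $w_j$ to $w_0$.
Any $2L+1$ consecutive internal nodes of $Q_j$ include a hub.
Otherwise they would form the whole ball of radius $L$ around the middle one, against (P1).
Take $\lfloor\ell/(20L)\rfloor$ disjoint blocks of $5L$ consecutive indices in $[1,\ell/4]$, and choose a hub among the first $2L+1$ indices of each block.
These hubs are at least $3$ apart, so they define combs on $Q_j$.

Choose a comb on each $Q_j$, let $U$ be their union, and mark $w_1,\ldots,w_p$.
The set $U$ is connected, and $|U|\le2p\ell\le4D\le b$.
Consider $j'\ne j$ and a node of $Q_{j'}$ at distance $x$ from $w_{j'}$.
By the triangle inequality through $w_{j'}$ and through $w_0$, its distance from $w_j$ is at least $\max(\ell-x,x)\ge\ell/2$.
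So the whole comb on $Q_{j'}$ is at distance at least $\ell/2-1>\ell/4+1$ from $w_j$.
By Lemma~\ref{lem:comb}, the distances from $w_j$ in $U$ then determine the comb chosen on $Q_j$.
The number of bits stored is at least
\[
\frac{p\ell}{40L}\ge\frac{D}{80L}+\frac{p\lambda}{80L}=4s+2\beta p\ge s+\beta(p+1).
\]
This contradicts~\eqref{eq:marks} and proves the claim.

The case $\ell=D$ shows that every component has diameter less than $D$.
In one component, take a maximal set of nodes with pairwise distances at least $\lambda$, and color its pairs by their distance.
By the claim and Ramsey's theorem, its size is bounded in terms of $D\le320sR$.
By maximality, the balls of radius $\lambda$ around its nodes cover the component.
\end{proof}

\subsection{Spiders}
A \emph{spider} consists of a center and $m$ disjoint paths on $m$ nodes each, called legs, whose first nodes are adjacent to the center.
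The first nodes form either an independent set or a clique, and there are no other edges.
The \emph{depth} of a node is its distance from the center.

Designate a main leg and number the other legs $1,\ldots,m-1$.
For $A\subseteq\{1,\ldots,m-1\}$, the \emph{pruning} given by $A$ keeps the center, the main leg, and the first $a$ nodes of leg $a$ for each $a\in A$.
A pruning has at most $m^2$ nodes.
It has $1+|\{a\in A:a\ge h\}|$ nodes at depth $h$, for $1\le h\le m$.
Hence its type, with the center marked, determines $A$.

\begin{lemma}\label{lem:three}
Take the disjoint union of at least three paths of the same length, with the $h$-th nodes forming a layer for each $h$.
If a nonempty set of pairs of layers is flipped, the result is connected.
\end{lemma}
\begin{proof}
A layer flipped with itself becomes a clique.
Two distinct flipped layers are joined by a complete bipartite graph, possibly minus a perfect matching, and this is connected as the sides have size at least $3$.
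So some layer lies in a single component.
Moreover, every node has a neighbor in each layer next to its own, whether or not the two layers are flipped.
\end{proof}

\begin{lemma}\label{lem:spiders}
Every flipped star or clique crossing of order at least $T'(m^2+1)$ has an induced subgraph of the following form.
Take the disjoint union of $T'$ spiders and a symmetric function $\phi:\{0,\ldots,m\}^2\to\{0,1\}$, and complement the adjacency between distinct nodes of depths $h,h'$ whenever $\phi(h,h')=1$.
Moreover, the centers lie in one component of the flipped crossing.
\end{lemma}
\begin{proof}
Consider the crossing before the flips, and use $a_1,\ldots,a_{T'}$ as centers.
In a star crossing, a leg from $a_i$ follows $\pi_{ij}$ to $b_j$, then $\pi_{i'j}$ backwards to $a_{i'}$, then $\pi_{i'j'}$, and so on, until it has $m$ nodes.
Each of the indices $j,i',j',\ldots$ is one not used before, and a leg needs at most $m$ of them.
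In a clique crossing we do the same but skip the principal nodes along the leg, since the ends of consecutive paths are adjacent.
This gives an induced disjoint union of spiders.
The layer of a node depends only on its depth, so the flips act as stated.

If nothing is flipped, the crossing is connected.
Otherwise, apply Lemma~\ref{lem:three} to the paths $a_i\,\pi_{ii}\,b_i$.
\end{proof}

\subsection{Excluding the obstructions}
\begin{proof}[Proof of Theorem~\ref{thm:poor}]
Suppose that $K$ contains an obstruction whose order is large in terms of $r$.

First let it be a flipped half-graph, and let $u=5s$.
Reversing and shifting the indices if needed, we find nodes $a_1,\ldots,a_{u+1}$ and $b_0,\ldots,b_{u+1}$ such that $a_i$ is adjacent to $b_j$ exactly when $i\le j$.
The $b_j$ form a clique or an independent set.
Take all the $a_i$, the node $b_{u+1}$, and any subset of $\{b_1,\ldots,b_u\}$.
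If the $b_j$ are independent, mark $b_{u+1}$; its neighbors are exactly the $a_i$.
If they form a clique, add $b_0$ and mark it; its non-neighbors are exactly the $a_i$.
In both cases the set is connected and has at most $2u+3\le b$ nodes.
Each $b_j$ is recognized by its number of neighbors among the $a_i$.
So one mark stores $5s\ge s+2\beta$ bits, against~\eqref{eq:marks}.

Now let the obstruction be a flipped crossing, and take $T'$ spiders and $\phi$ from Lemma~\ref{lem:spiders}, with $T'$ large.

\textbf{Case 1}: $\phi$ is identically $0$.
The spiders are then induced in $K$, with no edges between them.
By Lemma~\ref{lem:balls}, the ball of radius $\lambda$ around some node $w$ contains more than $\lambda q$ centers.
At most one spider contains $w$.
So there are $q$ spiders at the same distance $\ell$ from $w$, with $1\le\ell\le\lambda$.
Fix a shortest path from $w$ to each of them, and choose the main leg so that every pruning contains the end of this path.

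Let $U$ be the union of these paths and of an arbitrary pruning of each of the $q$ spiders.
Mark $w$ and the $q$ centers.
The set $U$ is connected, and by~\eqref{eq:par},
\[
|U|\le q(\lambda+m^2)=q\beta(160L+36\beta)\le804\,sL\log s\le b .
\]
Deleting from $U$ the nodes at distance less than $\ell$ from $w$ leaves exactly the disjoint union of the prunings.
So $q+1$ marks store $q(m-1)\ge4q\beta\ge s+\beta(q+2)$ bits, against~\eqref{eq:marks}.

\textbf{Case 2}: $\phi$ is not identically $0$.
Let $q'=q+m$.
Let $U$ consist of arbitrary prunings of $q'$ spiders, together with the center and main leg of one more spider, which we call the \emph{probe}.
Mark the $q'$ centers and the $m+1$ nodes of the probe.
By Lemma~\ref{lem:three}, the centers and main legs of the $q'+1$ spiders form a connected set.
Any other node, of depth $h$, is adjacent to its predecessor in its spider if $\phi(h,h-1)=0$, and to the probe otherwise.
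Hence $U$ is connected. By~\eqref{eq:par},
\[
|U|\le(q'+1)m^2\le108\,s\beta+252\beta^3\le324\,sL\log s+b/2\le b .
\]

We show that the flips can be undone from the marked type of $U$.
For a node of depth $h$ outside the probe, its adjacency to the probe is the row $\phi(h,\cdot)$.
The rows of $h$ and $h'$ determine $\phi(h,h')$.
Indeed, if $h_1$ has the same row as $h$, and $h_1'$ has the same row as $h'$, then by symmetry $\phi(h,h')=\phi(h_1,h')=\phi(h_1,h_1')$.
So we recover the disjoint union of the prunings, with their centers marked.
Thus $q'+m+1$ marks store $q'(m-1)\ge4q'\beta\ge s+\beta(q'+m+2)$ bits, against~\eqref{eq:marks}.

All the quantities used are bounded in terms of $r$, since $L\le R$.
\end{proof}

\section{Sampling the survivors}\label{sec:alg}
Following~\cite{B21}, order the nodes of the input graph by repeatedly removing a node of maximum degree.
Group the survivors by their first node $v$.
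Those in the group of $v$ lie in the component of $v$ in the graph that remains just before $v$ is removed.
This gives $n$ \emph{rooted instances}.
In each of them the graph is connected, a root $v$ has maximum degree $d$, and only the survivors containing $v$ count.

From now on $(G,v)$ is a rooted instance and $N$ is its number of survivors.
A \emph{rooted set} is a connected set containing $v$.
Its \emph{rooted type} is its type with $v$ marked.
If $d<8^k$ we can list all the rooted $k$-sets, of which there are at most $k!\,d^k$.
So we assume $d\ge8^k$; in particular, $v$ is a hub.

Let $\tau_j$ be the number of rooted types of the rooted sets with at most $j$ nodes.
We call $j\ge1$ \emph{admissible} if $j\le\min(k,r^2)$ and $\tau_j\le R$.
Let $J$ be the largest admissible integer.

\subsection{Many types give many survivors}
\begin{lemma}\label{lem:pad}
Let $S$ be a rooted set with $j\le k$ nodes.
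There is a graphlet $H(S)$, obtained by adding $k-j$ pairwise twin nodes to $S$, that has at least $2^{-4k^2}d^{k-j}$ copies containing $v$.
\end{lemma}
\begin{proof}
Let $a=k-j$; we may assume $a\ge1$.
At least $d/2$ neighbors of $v$ lie outside $S$.
Among them, a set $W$ of size at least $d/2^k\ge4^k$ consists of nodes with the same neighbors in $S$.
By Ramsey's theorem, any $4^k$ nodes of $W$ include a clique or an independent set of size $a$.
By double counting, the number of such $a$-sets in $W$ is at least
\[
\binom{|W|}{a}\Big/\binom{4^k}{a}\ge\big(|W|/4^k\big)^a\ge2^{-3k^2}d^a .
\]
At least half of them are of the same kind, and adding any one of those to $S$ gives the same graphlet.
\end{proof}

\begin{lemma}\label{lem:many}
At least one of the following holds:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $J=k$;
\item $J=r^2$, and all nodes are within distance $2r+2$ of $v$;
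\item $N\ge N_0$, where $N_0=2^{-4k^2}d^{\,k-J-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that (i) and (ii) fail.
It suffices to find more than $r$ distinct graphlets $H(S)$ with $|S|\le J+1$.
One of them is then outside $\F$, and Lemma~\ref{lem:pad} gives (iii).

\textbf{Case 1}: $J<r^2$. Then $\tau_{J+1}>r^8$.
Suppose we know $H(S)$ and $j=|S|$.
We recover the rooted type of $S$ by deleting $k-j$ nodes from one of the at most $j+1$ twin classes of $H(S)$, and then choosing a root.
It does not matter which nodes of the class are deleted.
So one graphlet arises from at most $\sum_{j\le r^2}j(j+1)\le2r^6$ rooted types, and we get more than $r^2/2\ge r$ graphlets.

\textbf{Case 2}: $J=r^2$. Then there is a shortest path from $v$ with $2r+4\le J$ nodes.
Let $S$ be its prefix with $j$ nodes, for $j=4,6,\ldots,2r+4$.
A path on at least $4$ nodes has no two distinct twins, so $H(S)$ has $j$ or $j+1$ twin classes.
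These $r+1$ graphlets are therefore distinct.
\end{proof}

\subsection{Cheap sets}
A node is \emph{thin} if it is not a hub of $G$ and has no hub as a neighbor.
A rooted set is \emph{$j$-cheap} if it contains at least $j-3t$ thin nodes.
Cheap sets have short descriptions.

\begin{lemma}\label{lem:cheap}
Let $j\le h\le k$. One can compute a number $M\le4^k\,k!\,d^{\,h-1-j+3t}$ for which the following holds.
In time $f_r(k)\,n^{O(1)}$ one can run a trial that returns each $j$-cheap rooted $h$-set with probability $1/M$, and otherwise returns nothing.
One can also list all these sets in time $M f_r(k)\,n^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\theta=\max(0,j-3t)$.
Order a $j$-cheap rooted set as $x_1=v,x_2,\ldots,x_h$, so that each $x_i$ with $i\ge2$ has an earlier neighbor $x_{p_i}$.
A \emph{code} for the set consists of a set $I$ of $\theta$ positions of thin nodes, the numbers $p_i<i$, and the position $c_i$ of each $x_i$ in the adjacency list of $x_{p_i}$.
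We always have $c_i\le d$.
For $i\in I$ we have $c_i\le2$, since $x_{p_i}$ is not a hub.
The number of tuples in these ranges is
\[
M=\binom{h-1}{\theta}\,(h-1)!\;2^{\theta}\,d^{\,h-1-\theta}.
\]
A trial draws a uniform tuple and tries to decode it.
It returns the result if this is a $j$-cheap rooted $h$-set and the tuple is its lexicographically first code.
This is checked by going through all the codes of the set, whose number is bounded in terms of $k$.
To list the sets, go through all the tuples.
\end{proof}

\subsection{Covering the other sets}
Fix an admissible $j$.
Since $G$ is connected and has a hub, the thin nodes induce a disjoint union of paths.
A subpath of one of them is a \emph{segment}; there are at most $n^2$ segments.
For $1\le L\le j$, let $Z_L$ be the union of the balls of radius $L$ around the hubs whose distance from $v$ is at most $j-(t+1)L$.
A \emph{$j$-region} is a set $Z_L\cup Y$, where $Y$ is a union of at most $5t$ segments and $|Y|\le j$.
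The $j$-regions can be listed in time $f_r(k)\,n^{O(t)}$.

\begin{lemma}\label{lem:cover}
Every rooted set that is not $j$-cheap is contained in a $j$-region.
\end{lemma}
\begin{proof}
Let $S$ be a rooted set with fewer than $j-3t$ thin nodes.
Let $G_S$ be the subgraph induced by $S$ and all the non-thin nodes of $G$.
Every hub keeps all its neighbors in $G_S$.
Let $\rho$ be the largest distance in $G_S$ from $v$ to a node of $S$, and let $P$ be a shortest path of $G_S$ from $v$ to such a node.
All the thin nodes of $P$ belong to $S$.

We claim that $P$ has fewer than $3s$ internal hubs.
Otherwise, let $P'$ be the prefix of $P$ that ends one step after its $3s$-th internal hub.
An internal node of $P'$ that is not a hub has both its neighbors on $P'$.
So each non-thin node of $P'$ is an end of $P'$, a hub, or next to a hub on $P'$.
There are at most $9s+6$ such nodes.
Use every third internal hub to form $2^s$ combs on $P'$ in $G_S$.
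Each has fewer than $(j-3t)+(9s+6)+s\le j$ nodes, and by Lemma~\ref{lem:comb} their rooted types are distinct.
Then $\tau_j\ge2^s>R$, a contradiction.

By the same count, $P$ has at most $9s+6\le t$ non-thin nodes.
Split the thin nodes of $S$ into the connected components they induce, which are segments.
Every maximal run of thin nodes on $P$ is preceded by a non-thin node.
So at most $t$ components meet $P$, and together they have at least $\rho+1-t$ nodes.
In particular $\rho+1-t<j-3t$, and hence
\[
L=\left\lfloor\frac{j-\rho}{t+2}\right\rfloor\ge1 .
\]
The other components have in total fewer than $j-\rho<(L+1)(t+2)\le4tL$ nodes.
So at most $5t$ components overall have $L$ or more nodes.
Let $Y$ be their union.

It remains to show that every $x\in S\setminus Y$ is in $Z_L$.
If $x$ is not thin, it is within distance $1$ of a hub.
If $x$ is thin, its component has at most $L-1$ nodes, and it has a non-thin neighbor because $S$ is connected and contains $v$.
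In both cases some hub is within distance $L$ of $x$.
The distance of this hub from $v$ is at most $\rho+L\le j-(t+1)L$.
\end{proof}

\begin{lemma}\label{lem:region}
The graph induced by $Z_L$ is $L$-poor.
\end{lemma}
\begin{proof}
The hubs that define $Z_L$ keep their balls of radius $L\ge1$, so (P1) holds.
For (P2), fix $h\le tL$ and let $X\subseteq Z_L$ be a connected $h$-set.
Its distance $\ell$ from $v$ in $G$ is at most $j-tL$.
Add to $X$ the first $\ell$ nodes of a shortest path from $v$ to $X$.
This gives a rooted set with $\ell+h\le j$ nodes, in which $X$ consists of the $h$ nodes farthest from $v$.
So the rooted type of this set determines the type of $X$, and there are at most $\tau_j\le R$ possibilities.
\end{proof}

\begin{lemma}\label{lem:decide}
Suppose we are given a $j$-region $W$, a coloring of $W$ with $O(k)$ colors, and a family of colored graphs on at most $k$ nodes.
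In time $f_r(k)\,n^6$ one can decide whether $W$ contains a color-preserving induced copy of a member of the family.
\end{lemma}
\begin{proof}
Number the colors from $1$, and attach $i+1$ new leaves to each node of color $i$.
The original nodes are those of degree at least $2$, and their colors are first-order definable.
So the question is expressed by a first-order sentence whose length is bounded in terms of $k$.

Let $T$ be as in Theorem~\ref{thm:poor}, and suppose the new graph contains an obstruction of order $T+R+4$.
A flipped crossing of order at least $3$ has minimum degree at least $2$.
In a flipped half-graph, all nodes have degree at least $2$, except possibly those with the first two and last two indices.
So we can avoid the leaves by dropping at most $4$ indices.
We can avoid the at most $j\le R$ nodes of $W\setminus Z_L$ by dropping at most $R$ more.
This leaves an obstruction of order at least $T$ in $Z_L$, against Lemma~\ref{lem:region} and Theorem~\ref{thm:poor}.
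Hence Theorem~\ref{thm:mc} applies.
\end{proof}

Colors can record the root, the thin nodes of $G$, and membership in disjoint sets $X_1,\ldots,X_k$.
Consider any property of a set of at most $k$ nodes that depends only on its type with these colors.
By running Lemma~\ref{lem:decide} on all the $j$-regions and using Lemma~\ref{lem:cover}, we can decide in time $f_r(k)\,n^{O(t)}$ whether some rooted set that is not $j$-cheap has the property.
We call this a \emph{region search}.

\subsection{The algorithm}
\begin{proof}[Proof of Theorem~\ref{thm:delete}]
Consider one rooted instance with $d\ge8^k$, and let $\delta'=\delta/(2n)$.

\textbf{Step 1}: compute $J$.
The integer $1$ is admissible.
Given an admissible $j<\min(k,r^2)$, we find the rooted types on $j+1$ nodes as follows.
We list the $j$-cheap rooted $(j+1)$-sets by Lemma~\ref{lem:cheap}, where $M\le4^kk!\,n^{3t}$.
For the other sets, we run one region search for each possible rooted type.
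This gives $\tau_{j+1}$, and we continue if $j+1$ is admissible.

\textbf{Step 2}: test condition (ii) of Lemma~\ref{lem:many}.
If it holds, let $L=2r+2$.
Since $(t+1)L\le r^2=J$ and $v$ is a hub, the $J$-region $Z_L$ is the whole of $G$.
So Lemma~\ref{lem:decide} gives a colorful oracle for the hypergraph of all the survivors.
We apply Theorem~\ref{thm:dlm} and skip the next two steps.

\textbf{Step 3}: handle the survivors that are not $J$-cheap.
A region search is a colorful oracle for their hypergraph, so Theorem~\ref{thm:dlm} approximately counts and samples them.

\textbf{Step 4}: handle the $J$-cheap survivors.
Use Lemma~\ref{lem:cheap} with $j=J$ and $h=k$.
If $J=k$, then $M\le4^kk!\,n^{3t}$ and we list them.
Otherwise Lemma~\ref{lem:many} gives $N\ge N_0$, and
\begin{align}
M/N_0\le4^k\,k!\;2^{4k^2}\,n^{3t}.
\end{align}
Run $\lceil3(M/N_0)\,\epsilon^{-2}\ln(2/\delta')\rceil$ trials, and multiply by $M$ the fraction of them that return a survivor.
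Each trial returns a survivor with probability at most $N/M$.
By a Chernoff bound, with probability at least $1-\delta'$ the result is within $\epsilon N$ of the number of $J$-cheap survivors.
If the result is positive, then, conditioned on its value, the first survivor returned is uniform among the $J$-cheap ones.

Over all the rooted instances, we have split the survivors into at most $2n$ parts.
We use failure probability $\delta'$ for each part.
With probability at least $1-\delta$, the absolute errors on the sizes of the parts add up to at most $2\epsilon$ times the total number of survivors.
To count, we add the estimates.
To sample, we choose a part with probability proportional to its estimate and sample from it.
The result is within total variation distance $O(\epsilon+\delta)$ of uniform.
Taking $\delta\le\epsilon$ and rescaling $\epsilon$ gives the stated guarantees.
The time is $f_r(k)\,n^{O(t)}\operatorname{poly}(1/\epsilon,\log(1/\delta))$, which has the form~\eqref{eq:time}.
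\end{proof}

Theorem~\ref{thm:delete} also holds when the subgraphs and the members of $\F$ need not be connected.
It suffices to add a universal node to $G$ and to each member of $\F$, and to solve the instance rooted at the new node.

\begin{proof}[Proof of Theorem~\ref{thm:top}]
We work in at most $\min(r,N_k)$ rounds, with $\eta=\epsilon/(20N_k)$.
In round $i$ we apply Theorem~\ref{thm:delete} with $\F=\{H_1,\ldots,H_{i-1}\}$ and accuracy $\eta$.
If the estimated number of survivors is $0$, we stop.
Otherwise we draw $O(\eta^{-2}\log(2N_k/\delta))$ independent samples.
By Hoeffding's inequality we can ensure that, with probability at least $1-\delta/N_k$, the estimate is accurate and every graphlet has empirical frequency within $2\eta$ of its frequency among the survivors.

Let $H_i$ be the graphlet outside $\F$ that was seen most often.
The largest frequency among the survivors is at least $1/N_k$.
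So the frequency of $H_i$ is at least $1-\epsilon/5$ times the largest one, and its empirical frequency has relative error at most $\epsilon/8$.
We let $\hat g_i$ be this empirical frequency times the estimated number of survivors.
A union bound over the rounds concludes the proof.
\end{proof}

\section{A general lower bound}\label{sec:lower}
The reductions add to the graph a node of very high degree.
This ranks the graphlets, roughly, by the number of original nodes they use.

\begin{lemma}\label{lem:reduce}
Let $K$ be a graph on $n$ nodes whose induced subgraphs on $0,\ldots,2h$ nodes have at most $r$ types in total.
Let $Q$ be an $h$-node graph without isolated nodes, and let $k\ge2h+3$.
Deciding whether $K$ has an induced copy of $Q$ reduces to one instance of the top-$r$ problem with $\epsilon=1/2$ and $k^{O(k)}n^2$ nodes.
\end{lemma}
\begin{proof}
Let $y=n+2k^{k+1}$ and $D=y^2$.
Obtain $G$ from $K$ by adding $D$ isolated nodes and then a universal node $v$.
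Obtain $H$ from $Q$ by adding $k-1-h$ isolated nodes and then a universal node.
We claim that a correct output lists $H$ if and only if $K$ contains $Q$.

If $H$ is listed, then it has a copy in $G$.
If the copy avoids $v$, it lies in $K$.
Otherwise $v$ is its unique universal node, and the nodes playing the role of $Q$ lie in $K$ because they have degree at least $2$.
In both cases $K$ contains $Q$.

Conversely, suppose $K$ contains $Q$. Then $g(H)\ge\binom{D}{k-1-h}\ge D^{k-1-h}/k^k$.
Call a connected $k$-set \emph{good} if it contains $v$ and at most $2h$ nodes of $K$.
The good sets have at most $r$ types.
For each $j\ge2h+1$, at most $n^jD^{k-1-j}\le D^{k-1-h}/y$ sets contain $v$ and $j$ nodes of $K$.
At most $n^k\le D^{k-1-h}/y$ connected sets avoid $v$.
So the number of connected $k$-sets that are not good is at most $kD^{k-1-h}/y<g(H)/2$.
It follows that at most $r$ graphlets, including $H$, have $g(H)/2$ or more copies.
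If $H$ were not listed, the list would consist of $r$ other graphlets with at least $2g(H)/3$ copies each, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (a), let $Q$ be the $h$-clique.
There are at most $2^{2h^2}$ types of graphs on at most $2h$ nodes, so Lemma~\ref{lem:reduce} applies.

For (b), discard the unconstrained variables, so that $p$ variables remain with $3\le p\le2e$.
We build $K$ as follows.
Start with nodes $z_1,\ldots,z_{2p}$, and join two of them when their indices differ by $1$ or $2$.
For each value of variable $i$, add a value node adjacent to $z_i$.
For each pair of values allowed by a constraint, add a node adjacent to the two value nodes.
Build $Q$ in the same way, with one value per variable and one allowed pair per constraint.
Then $Q$ has $h=3p+e\le7e$ nodes, and $K$ has $O(en^2)$ nodes.

A satisfying assignment gives an induced copy of $Q$ in $K$.
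Conversely, in both graphs the $z_i$ are exactly the nodes that lie in triangles.
So an embedding of $Q$ in $K$ acts on them as an automorphism, which is either the identity or the reversal.
It is not the reversal, because $z_1$ has a value node as a neighbor and $z_{2p}$ has none.
Hence the embedding selects a value for each variable, and these values satisfy every constraint.

Finally, in the order of construction each node of $K$ has at most two earlier neighbors.
So the induced subgraphs of $K$ on $j$ nodes have at most $j^{2j}$ types.
Summing over $j\le14e$ gives at most $(14e)^{30e}$ types, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\section{Conclusions}
The strategy of counting a graphlet, deleting it and moving to the next one can be carried out on every graph.
Reaching rank $r$ costs an exponent of $O(\log r\log\log r)$, regardless of the size and rarity of the graphlets, and letting $r$ grow with $k$ makes the problem W[1]-hard.
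Two questions remain.
The first is whether the model checking step can be replaced by a direct algorithm with $f_r(k)=2^{\operatorname{poly}(k)}$.
The second is whether a nearly matching lower bound follows from the hardness of cliques alone.

\end{document}
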